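\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ideal}{\mathcal{E}^*_{\mathsf{test}}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The price of interpolating noise with polynomials on a regular grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On $n$ regularly spaced points, Fourier features interpolate noise at bounded cost as soon as the number of features $d$ reaches $n$. Legendre features behave very differently, and we determine their least possible test error throughout the proportional regime. For $n\le d<\pi n/2$ the error is exponential in $n$, at a rate given by an elliptic integral. Its exponent vanishes at
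$d=\frac{\pi}{2}n-\big((9\pi/128)^{1/3}+o(1)\big)n^{1/3}(\ln n)^{2/3}$,
where the limiting error drops from infinity to about $0.82$ times the noise variance. From there it follows an explicit curve obtained by counting local aliases. In the window $d=\pi n/2+O(n^{1/3})$, the smallest singular values of this deterministic feature matrix have limits given by the Airy operator of Tracy and Widom.
\end{abstract}

\section{Introduction}

Muthukumar, Vodrahalli, Subramanian and Sahai~\cite{mvss} introduced the \emph{ideal test MSE}, the least test error of any linear predictor that fits $n$ noisy labels exactly. They showed that it is of order $\sigma^2n/d$ for $d\gg n$ Gaussian features. They explained this rate with Fourier features on a regular grid, where noise is shared among $d/n$ exact aliases.

Their third example, Legendre polynomials, was treated by simulation. Appendix~B of~\cite{mvss} suggests that a regular grid keeps these features nearly orthogonal too. For large $n$ this cannot hold at $d=n$, where equispaced polynomial interpolation is exponentially unstable. So overparameterization has to remove this instability before it can dissipate any noise. \textbf{How many polynomial features does that take, and what is the price of interpolation before, during and after the transition?}

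We obtain the following answers.
\begin{enumerate}
\item For $n\le d\le\pi n/2$ we find the exact exponential rate of the smallest singular value and of the ideal test MSE (Theorem~\ref{thm:peak}, Corollary~\ref{cor:rate}). The error term is uniform, including where the rate vanishes.
\item For $d/n\to\gamma>\pi/2$ we find the limit of the ideal test MSE (Theorem~\ref{thm:descent}). We locate the boundary between the two regimes to second order (Corollary~\ref{cor:threshold}).
\item In the critical window we find the limit of the $k$th smallest singular value for every fixed $k$ (Theorem~\ref{thm:airy}).
\end{enumerate}

\subsection{Related work}

We review results on interpolation of noise, then classical results on equispaced points, and then recent work and the techniques that we borrow.

\subsubsection{Interpolation of noise in linear models}

The cost of fitting noise is well understood for independent features and their linear images~\cite{hastie,bartlett}. For whitened Gaussian features it tends to $\sigma^2/(\gamma-1)$ when $d/n\to\gamma>1$. Holzm\"uller~\cite{holz} proved a lower bound of this form for general features at iid points. Exact results on grids are available for Fourier features~\cite{mvss,bhx,xie}. They use the structure of the discrete Fourier transform, which Legendre features lack.

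\subsubsection{Polynomials on equispaced points}

At $d=n$ the Lebesgue constant is $2^n$ up to polynomial factors; see~\cite{tw91} for the history. The range $d<n$ is the subject of work by Coppersmith and Rivlin~\cite{cr}, Rakhmanov~\cite{rak07}, and Platte, Trefethen and Kuijlaars~\cite{ptk}.

For $d>n$, the closest work is by Erd\H{o}s, Kro\'o and Szabados~\cite{eks}, following Bernstein and Erd\H{o}s. They characterize uniformly stable interpolation with spare degree through the density and separation of the angles $\arccos x_j$. On a regular grid, such a criterion is met by degree $(1+\epsilon)\pi n/2$. This agrees with the rule that polynomials need $\pi$ modes per wavelength~\cite{go}. \emph{The leading constant $\pi/2$ is therefore classical.} To our knowledge, the rate below it, the limiting error above it, the second-order threshold and the Airy limit are new.

\subsubsection{Recent work and borrowed techniques}

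Wein and Wojtowytsch~\cite{ww} study double descent and the Runge phenomenon in overparameterized polynomial interpolation. They observe that the minimum-norm Legendre interpolant tends to zero as the degree tends to infinity. Shah and Urschel~\cite{su} study exponential rates for condition numbers of Fourier submatrices and Vandermonde matrices on the unit circle.

Constrained equilibrium measures for polynomials on grids go back to Rakhmanov~\cite{rak96}. Writing such a measure as a mixture of ordinary equilibrium measures follows Buyarov and Rakhmanov~\cite{br}, and our way of discretizing it is Totik's~\cite{totik}. Section~\ref{sec:descent} uses the locally Toeplitz method~\cite{tilli}.

\section{Problem Setting}

Write $\|f\|^2=\frac12\int_{-1}^1|f|^2$, and let $p_0,p_1,\dots$ be the Legendre polynomials, orthonormal for this norm. Vectors carry the Euclidean norm.

\begin{definition}
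A \textbf{regular grid} consists of points $x_j=x_1+(j-1)h$, $1\le j\le n$, with $x_1\in[-1,-1+h]$ and $x_n\in[1-h,1]$. The \textbf{midpoint grid} has $h=2/n$ and $x_1=-1+h/2$.
\end{definition}

Both grids used for Legendre features in~\cite{mvss} are regular. Always $|2/h-n|\le1$.

We observe $Y_j=f^*(x_j)+W_j$, where $\deg f^*<d$ and $\W\sim\mathcal N(0,\sigma^2\mathbf I_n)$ with $\sigma>0$ fixed. Test points are uniform on $[-1,1]$, and $d\ge n$ throughout.

\begin{definition}[\cite{mvss}]
The \textbf{ideal test MSE} is
$\ideal=\min\{\|f-f^*\|^2:\deg f<d,\ f(x_j)=Y_j\text{ for all }j\}$.
\end{definition}

It depends only on the span of the features, so it is the same for Legendre and Vandermonde features. Let $\B=[p_k(x_j)]$ be the $n\times d$ feature matrix, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\G=\B\B^\top$. With $p$ ranging over complex polynomials of degree less than $d$, linear algebra gives
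\begin{equation}\label{eq:dual}
\yv^*\G^{-1}\yv=\min_{p(x_j)=y_j}\|p\|^2,\qquad
\cv^*\G\cv=\max_{\|p\|=1}\Big|\sum_j\bar c_jp(x_j)\Big|^2 .
\end{equation}
In particular $\ideal=\W^\top\G^{-1}\W$, which is Theorem~1 of~\cite{mvss}.

This price can be approached without knowing $f^*$. Start from an estimate $\hat f$ of degree less than $d$ and add the minimum-norm interpolant of its residuals, as in the hybrid scheme of~\cite{mvss}. By orthogonality, the test MSE is then at most $\ideal+\|\hat f-f^*\|^2$.

The letters $c,C$ denote positive constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. In Section~\ref{sec:peak} and Appendix~\ref{app:proofs} they are absolute.

\section{The exponential price below $\pi n/2$ features}\label{sec:peak}

The complete elliptic integral $E(a)=\int_0^{\pi/2}\sqrt{1-a^2\sin^2t}\,dt$ decreases from $\pi/2$ to $1$ on $[0,1]$. Define
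\[
\Psi(\gamma)=2\int_\gamma^{\pi/2}\artanh\big(E^{-1}(t)\big)\,dt\quad(1\le\gamma\le\pi/2),\qquad
\Psi(\gamma)=0\quad(\gamma>\pi/2).
\]
Appendix~\ref{app:potential} shows that
\begin{equation}\label{eq:ends}
\Psi(1)=\ln4,\qquad \Psi(\gamma)\sim\sqrt{\tfrac{128}{9\pi}}\,\big(\tfrac\pi2-\gamma\big)^{3/2}\quad\text{as }\gamma\uparrow\tfrac\pi2 .
\end{equation}

\begin{theorem}\label{thm:peak}
Let $T=n\Psi(d/n)$. For every regular grid with $n\ge C$,
\begin{align}
\Big|\ln\frac{n}{\lambda_1}-T\Big|&\le C\ln(2+T)&&\text{if } n\le d\le\pi n/2,\label{eq:lmin}\\
\sum_{k=1}^n\Big(\frac1{\lambda_k}-\frac Cn\Big)_+&\le(2+T)^C\,\frac{e^T}{n}&&\text{if } d\ge n.\label{eq:excess}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:rate}
If $d/n\to\gamma\in[1,\pi/2)$, then $\frac1n\ln\ideal\to\Psi(\gamma)>0$ in probability.
\end{corollary}

Thus even at $d=1.5\,n$, every interpolating polynomial has exponentially large test error. The losses in Theorem~\ref{thm:peak} are powers of $T$ rather than of $n$. This matters in Section~\ref{sec:descent}, where $T$ is of order $\ln n$.

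\subsection{Proof of Theorem~\ref{thm:peak} and Corollary~\ref{cor:rate}}

A polynomial that fits one label and vanishes at the other points has $d-n$ zeros left to place. We describe a distribution for these zeros, use it to build an interpolator, and then use it again to show that no interpolator does much better.

\subsubsection{Placing the spare zeros}

Write $U^\nu(z)=\int\ln|z-t|\,d\nu(t)$, and let $\mu$ be the uniform probability measure on $[-1,1]$. The next two lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:potential}
For $0<a<1$ there are an even measure $\nu$ on $\{a\le|x|\le1\}$, of mass $E(a)-1$, and a function $\phi$ on $[-1,1]$ such that:
\begin{enumerate}
\item $U^\mu+U^\nu+\phi$ is constant on $[-1,1]$.
\item $0\le\phi\le\phi(0)=\frac12\Psi(E(a))\asymp a^3$, and $\phi(x)=0$ for $|x|\ge a$.
\item $\phi$ has Lipschitz constant $\Lambda\le Ca^2\ln\frac{e}{1-a^2}$.
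\item The image of $\nu$ under $x\mapsto u=x^2$ has density $\asymp\ln\big(\frac e{1-a^2}\big)\sqrt{\frac{u-a^2}{1-u}}$ on $[a^2,1]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:discrete}
If $n\nu$ has mass $2M$ for an integer $M\ge1$, there is a complex polynomial $q$ of degree $2M$ with $|q(x)|\asymp e^{nU^\nu(x)}$ for all real $x$.
\end{lemma}

Until Section~\ref{sec:general} we work on the midpoint grid. We fix an integer $M\ge1$ with $1+2M/n<\pi/2$, define $a$ by $E(a)=1+2M/n$, and put $T=2n\phi(0)\asymp na^3$. Since $\sqrt{1-a^2\sin^2t}\le\cos t+\sqrt{1-a^2}\sin t$,
\begin{equation}\label{eq:Ea}
E(a)-1\le\sqrt{1-a^2}.
\end{equation}
Hence $1-a^2\ge4/n^2$. Treating $a\le\frac12$ and $a>\frac12$ separately, we get
\begin{equation}\label{eq:lip}
\Lambda\le Ca^2\ln(2+T).
\end{equation}

Let $w(x)=\prod_j(x-x_j)$ and $v=(1+x)/h$. The reflection formula and the estimate $\Gamma(v+\frac12)\asymp(v/e)^v$ for $v\ge0$ give, on $[-1,1]$,
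\begin{equation}\label{eq:node}
|w(x)|=\frac{h^n}{\pi}\,\Gamma\big(v+\tfrac12\big)\Gamma\big(n-v+\tfrac12\big)|\cos\pi v|\asymp e^{nU^\mu(x)}|\cos\pi v| .
\end{equation}

\subsubsection{Achievability: a weighted Shannon series}

\begin{lemma}\label{lem:upper}
There is a matrix $\mathbf Q\succeq0$ with $\tr\mathbf Q\le(2+T)^Ce^T/n$ such that every $\yv\in\mathbb C^n$ has an interpolant $p$ of degree less than $n+2M$ with $\|p\|^2\le C\|\yv\|^2/n+\yv^*\mathbf Q\yv$.
\end{lemma}

\begin{proof}
Let $S(x)=w(x)q(x)/\cos\pi v$, extended continuously at the nodes. By~\eqref{eq:node} and Lemmas~\ref{lem:potential} and~\ref{lem:discrete}, we can scale $q$ so that $S=\chi e^{-n\phi}$ with $|\chi|\asymp1$ on $[-1,1]$. Put $\sinc_j(x)=\frac{\sin(\pi(x-x_j)/h)}{\pi(x-x_j)/h}$ and
\[
p(x)=\sum_j\frac{y_j\,w(x)q(x)}{(x-x_j)w'(x_j)q(x_j)}
=\sum_jy_j\frac{S(x)}{S(x_j)}\sinc_j(x)
=\chi(x)\sum_j\frac{y_j}{\chi(x_j)}\big(\sinc_j(x)+r_j(x)\big),
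\]
where $r_j(x)=(e^{n\phi(x_j)-n\phi(x)}-1)\sinc_j(x)$. This polynomial interpolates $\yv$ and has the required degree.

The functions $\sinc_j$ are orthogonal in $L^2(\mathbb R)$, with squared norm $h$. So the stated inequality holds with $\mathbf Q$ equal to $C$ times the Gram matrix of the $r_j/\chi(x_j)$.

It remains to bound the trace. As $0\le n\phi\le T/2$ and $\phi\le\Lambda a$,
\[
|r_j(x)|\le e^{T/2}\,\frac{|\phi(x)-\phi(x_j)|}{|x-x_j|}\le e^{T/2}\Lambda\min\Big(1,\frac{a}{|x-x_j|}\Big).
\]
Moreover $r_j(x)=0$ unless $|x|\le a$ or $|x_j|\le a$. Each of these cases contributes at most $Ce^T\Lambda^2a(na+1)$ to $\sum_j\|r_j\|^2$. By~\eqref{eq:lip} and $a^3\asymp T/n$, this is at most $(2+T)^Ce^T/n$.
\end{proof}

\subsubsection{Converse: a near-dependence among the samples}

\begin{lemma}\label{lem:lower}
If $na^3\ge4$, there is $\cv\ne0$ such that every $p$ of degree at most $n+2M-4$ satisfies
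\[
\Big|\sum_jc_jp(x_j)\Big|^2\le n(2+T)^Ce^{-T}\|\cv\|^2\|p\|^2 .
\]
\end{lemma}

\begin{proof}
Let $D=\mathbb C\setminus([-1,-a]\cup[a,1])$. The function $\exp\big(\frac n2\int\log(z^2-t^2)\,d\nu(t)\big)$ is single-valued on $D$, because $\frac n2\nu$ has integer mass $M$. It has modulus $e^{nU^\nu}$ and grows like $z^{2M}$. Let $\Phi$ be the multiple of it for which $e^{nU^\mu}|\Phi|=e^{-n\phi}$ on $[-1,1]$. With the principal square root, define
\[
\zeta(z)=\sqrt{\frac{1-z^2/a^2}{1-z^2}},\qquad F(z)=\frac{1-z^2}{(1+\zeta(z))\,w(z)\Phi(z)} .
\]
The function $\zeta$ is analytic on $D\cup\{\infty\}$ with positive real part. Thus $|1+\zeta|\ge\max(1,|\zeta|)$, and $pF=O(z^{-2})$ at infinity.

Choose $a'\in[a-h,a)$ halfway between two nodes. Since $h\le a^3/2$, we have $a'>a/2$. Let $\mathcal C$ be the loop
\[
z=x\pm i\eta(x),\qquad a'\le x\le1,\qquad\eta(x)=(1-x^2)\min(h,x-a'),
\]
together with its mirror image. Let $c_j$ be the residue of $F$ at $x_j$ if $|x_j|<a'$, and $0$ otherwise. The loops touch the complement of $D$ only at $\pm1$, near which $F$ is bounded. The residue theorem in the exterior of $\mathcal C$ gives
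\[
\Big|\sum_jc_jp(x_j)\Big|\le\frac1{2\pi}\int_{\mathcal C}|pF|\,|dz| .
\]

Moving vertically off the real axis increases the distance to every real point. Apply this to $\Phi$ and to all factors of $w$ except that of the nearest node $x_j$. Then~\eqref{eq:node} gives
\[
|w(z)\Phi(z)|\ge c\,h^{-1}|z-x_j|\,e^{-n\phi(x)} .
\]
On $\mathcal C$ we have $|z-x_j|\ge h(1-x^2)/4$, $|1-z^2|\le C(1-x^2)$ and $n\phi(x)\le nh\Lambda\le C\ln(2+T)$. Also $|\zeta(z)|\ge c|x|/a$ when $|x|\ge2a$. Therefore
\[
|F(z)|\le(2+T)^C\min(1,a/|x|)\quad\text{on }\mathcal C .
\]
By Fact~\ref{fact:bernstein}, $\int_{\mathcal C}|p|^2|dz|\le C\|p\|^2$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:functional}
\Big|\sum_jc_jp(x_j)\Big|^2\le(2+T)^Ca\,\|p\|^2 .
\end{equation}

At least $a^{-2}$ nodes satisfy $|x_j|\le h/a^2\le a/2$. At these nodes $0<\zeta\le1$, and $n\phi(x_j)\ge T/2-C\ln(2+T)$ by~\eqref{eq:lip}. By~\eqref{eq:node}, $|c_j|\asymp he^{n\phi(x_j)}$ there. Hence $\|\cv\|^2\ge(2+T)^{-C}e^T/(na)^2$. Combine this with~\eqref{eq:functional} and $n^2a^3\asymp nT$.
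\end{proof}

\subsubsection{Arbitrary regular grids}\label{sec:general}

Return to a regular grid, with $n\le d\le\pi n/2$ and $T=n\Psi(d/n)$. By~\eqref{eq:Ea}, $|\Psi'(\gamma)|\le2\ln\frac2{\gamma-1}$ for $1<\gamma\le\pi/2$. So changing $n$ and $d$ by bounded amounts changes $T$ by $O(1)$ if $d\ge1.2n$. Otherwise it changes $T$ by $O(\ln n)$, and then $T\ge cn$. In both cases the change is $O(\ln(2+T))$.

\emph{Proof of~\eqref{eq:excess}.} Suppose $d\ge n+4$. Add the nodes $x_1-h$ and $x_n+h$, with label zero. The result is the midpoint grid of an interval that contains $[-1,1]$ and has length at most $3$. Rescale, and apply Lemma~\ref{lem:upper} with $M=\lfloor(d-n-2)/2\rfloor$. By~\eqref{eq:dual},
\[
\G^{-1}\preceq\frac Cn\mathbf I+\mathbf Q,\qquad\mathbf Q\succeq0,\qquad\tr\mathbf Q\le(2+T)^Ce^T/n .
\]
Monotonicity of eigenvalues gives~\eqref{eq:excess}.

If $d<n+4$, each Lagrange basis polynomial is at most $n!/((j-1)!(n-j)!)\le n2^n$ in modulus on $[-1,1]$. So $\tr\G^{-1}\le n^34^n$, which suffices because $T=n\ln4+O(\ln n)$. Finally, $\G$ increases with $d$, so the case $d>\pi n/2$ follows from $d=\lfloor\pi n/2\rfloor$.

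\emph{Proof of~\eqref{eq:lmin}.} The upper bound on $n/\lambda_1$ follows from~\eqref{eq:excess}. For the lower bound, suppose first that $T$ exceeds a large constant. Discard $x_1$ and $x_n$. What remains is the midpoint grid of a subinterval of $[-1,1]$ of length at least $1$. Rescale, and apply Lemma~\ref{lem:lower} with $M=\lceil(d-n+5)/2\rceil$. Its hypotheses hold because the modified $T$ is still large. By~\eqref{eq:dual}, $\lambda_1\le n(2+T)^Ce^{-T}$. If instead $T$ is bounded, then $\lambda_1\le G_{jj}\le Cn$ at a central node, by Fact~\ref{fact:legendre}. This proves Theorem~\ref{thm:peak}. \qed

\medskip
Expanding $\W$ in eigenvectors of $\G$ gives, with $Z$ standard normal,
\begin{equation}\label{eq:sandwich}
\ideal\ge\frac{\sigma^2Z^2}{\lambda_1},\qquad
\EE\,\ideal=\sigma^2\tr\G^{-1}\le\sigma^2\Big(C+(2+T)^C\frac{e^T}n\Big).
\end{equation}
Corollary~\ref{cor:rate} follows from~\eqref{eq:lmin} and Markov's inequality. \qed

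\section{The second descent through local aliasing}\label{sec:descent}

Near $x$, polynomials of degree less than $d$ resemble sinusoids of frequency up to $d/\sqrt{1-x^2}$. The Nyquist frequency of the grid is $\pi/h$. When $d/n\to\gamma$, their ratio tends to
\[
\rho(x)=\frac{r}{\sqrt{1-x^2}},\qquad r=\frac{2\gamma}\pi .
\]
A frequency $\xi\in[-1,1]$, measured in Nyquist units, then has
\[
N(x,\xi)=\#\{l\in\mathbb Z:|\xi+2l|\le\rho(x)\}
\]
representatives near $x$. By analogy with the Fourier calculation in~\cite{mvss}, fitting noise there should cost $1/N$. When $\gamma<\pi/2$, the highest frequencies near the center have no representative at all. When $\gamma>\pi/2$, the analogy is exact in the limit. Below, $(x,\xi)$ is uniform on $[-1,1]^2$.

\begin{theorem}\label{thm:descent}
Let $d/n\to\gamma\in[1,\infty)$ on regular grids.
\begin{enumerate}
\item The empirical distribution of $\lambda_1/n,\dots,\lambda_n/n$ converges weakly to the law of the integer $N$.
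\item Suppose that $\limsup n\Psi(d/n)/\ln n<1$, which is automatic if $\gamma>\pi/2$. Then $\ideal\to\sigma^2V(\gamma)$ in mean square, where
\[
V(\gamma)=\EE\Big[\frac1N\Big]=\sum_{k\in\mathbb Z,\ k>r}\frac{2}{k^3-k}\Big(\sqrt{k^2-r^2}-r\arccos\frac rk\Big).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let $d=\frac\pi2n-(t+o(1))\,n^{1/3}(\ln n)^{2/3}$ and $t_*=(9\pi/128)^{1/3}\approx0.604$. In probability,
\[
\ideal\to V(\pi/2)\,\sigma^2\approx0.822\,\sigma^2\quad\text{if }t<t_*,\qquad
\ideal=n^{(t/t_*)^{3/2}-1+o(1)}\quad\text{if }t>t_* .
\]
\end{corollary}

Two comparisons help to interpret these results.
\begin{enumerate}
\item At $\gamma=\pi/2$, Gaussian features pay $\sigma^2/(\gamma-1)\approx1.75\,\sigma^2$. As $\gamma$ crosses this value, Legendre features go from exponentially worse than Gaussian features to more than twice as good.
\item As $\gamma\to\infty$, $V(\gamma)\sim\EE[1/\rho]=\pi^2/(8\gamma)$. This is $\pi^2/8$ times the Fourier price. Since $\ideal$ decreases with $d$, it tends to zero in probability exactly when $d/n\to\infty$.
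\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:descent} and Corollary~\ref{cor:threshold}}

Put $\Hm=\frac h2\G$, and recall that $h/2\sim1/n$. By Fact~\ref{fact:legendre}, for fixed $\eta>0$ and $|x_i|,|x_j|\le1-\eta$,
\begin{equation}\label{eq:entries}
H_{ij}=\frac{h\sin\big(d(\arcsin x_i-\arcsin x_j)\big)}{\pi(x_i-x_j)}+O_\eta\Big(\frac{\ln n}n\Big),
\end{equation}
with the diagonal defined by continuity.

Fix $F\in C^1_c(\mathbb R)$ and $L\ge2$. Delete the indices with $|x_j|>1-\eta$, and fewer than $L$ others, so that the rest form blocks of $L$ consecutive indices. By interlacing, this changes $\frac1n\tr F(\Hm)$ by $O(\eta)+o(1)$.

Next set the entries outside the diagonal blocks to zero. By~\eqref{eq:entries}, their squares sum to at most $Cn(\ln L)/L+O_\eta(\ln^2n)$. By the Hoffman--Wielandt inequality, the further change is $O(\sqrt{(\ln L)/L})+o(1)$.

A block located at $x$ is uniformly within $o(1)$ of the $L\times L$ Toeplitz matrix with entries
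\[
\frac{\sin(\pi\rho(x)(j-k))}{\pi(j-k)}=\frac12\int_{-1}^1N(x,\xi)\,e^{i\pi\xi(j-k)}\,d\xi .
\]
By Szeg\H{o}'s theorem~\cite{gs}, the eigenvalue distribution of Toeplitz matrices with a bounded real symbol tends to the distribution of the symbol as $L\to\infty$. Let $n\to\infty$, then $L\to\infty$, then $\eta\to0$. This gives $\frac1n\tr F(\Hm)\to\EE F(N)$ and proves part~1.

The hypothesis of part~2 forces $\gamma\ge\pi/2$, so $N\ge1$. With $C\ge1$ as in~\eqref{eq:excess},
\[
\tr\G^{-1}=\frac1n\sum_k\min\Big(\frac n{\lambda_k},C\Big)+\sum_k\Big(\frac1{\lambda_k}-\frac Cn\Big)_+ .
\]
The first term tends to $\EE[1/N]$ by part~1. The second tends to zero by~\eqref{eq:excess}, and hence so does $1/\lambda_1$. The variance of $\ideal$ is $2\sigma^4\tr\G^{-2}\le2\sigma^4\lambda_1^{-1}\tr\G^{-1}$, which also tends to zero.

It remains to evaluate $\EE[1/N]$. Given $x$, the variable $N$ takes the values $\lfloor\rho\rfloor$ and $\lfloor\rho\rfloor+1$ and has mean $\rho$. So $\EE[1/N\mid x]$ is the piecewise linear interpolant of $k\mapsto1/k$, evaluated at $\rho$. Taking second differences, it equals $\sum_{k\ge2}\frac2{k^3-k}(k-\rho)_+$. For $k>r$ we have $\int_0^1(k-\rho(x))_+dx=\sqrt{k^2-r^2}-r\arccos(r/k)$, and for $k\le r$ the integral vanishes. \qed

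\medskip
In the setting of Corollary~\ref{cor:threshold}, \eqref{eq:ends} gives $T=\big((t_+/t_*)^{3/2}+o(1)\big)\ln n$. For $t<t_*$, apply part~2. For $t>t_*$, apply~\eqref{eq:lmin}, \eqref{eq:sandwich} and Markov's inequality. \qed

\section{The smallest singular values in the critical window}

Random noise puts only a fraction $1/n$ of its energy in the worst direction. It therefore does not detect the instability until $e^T$ is about $n$. The worst noise vector with $\|\W\|^2=n\sigma^2$ costs $n\sigma^2/\lambda_1$ and detects it earlier. We now describe this onset exactly.

Let $\beta_1(s)\ge\beta_2(s)\ge\cdots$ be the singular values of the Hilbert--Schmidt operator $\mathcal A_s$ on $L^2(0,\infty)$ with kernel $\Ai(s+x+y)$. They are all positive, since a Hankel operator has finite rank only if its kernel is an exponential polynomial. The square of $\mathcal A_s$ is the Airy kernel, and $\prod_k(1-\beta_k(s)^2)$ is the Tracy--Widom distribution function $F_2(s)$~\cite{tw}.

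\begin{theorem}\label{thm:airy}
Fix $s\in\mathbb R$, and let $d=\frac{\pi n}2+\frac{s+o(1)}2\big(\frac{\pi n}2\big)^{1/3}$ on regular grids. For every fixed $k$,
\[
\frac{\lambda_k}n\longrightarrow\ell_k:=1-\beta_k(s).
\]
In particular, $\prod_k\ell_k(2-\ell_k)=F_2(s)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:airy}}

We magnify the center of the interval. Put
\[
\Omega=\pi/h,\qquad\eps=\Omega^{-1/3},\qquad u_j=x_j/\eps,\qquad\delta=h/\eps\asymp n^{-2/3},
\]
so that $2(d-\Omega)\eps\to s$. Embed $\mathbb C^n$ isometrically in $L^2(\mathbb R)$ by letting $\iota\cv$ equal $(-1)^jc_j/\sqrt\delta$ on $[u_j,u_j+\delta)$ and zero elsewhere. For a Schwartz function $g$, let $\gv_n$ have entries $(-1)^j\sqrt\delta\,g(u_j)$. Then $\iota\gv_n\to g$.

Let $\mathcal L$ be the operator with kernel
\[
\mathcal L(u,v)=\frac{\sin(\psi(u)-\psi(v))}{\pi(u-v)},\qquad\psi(u)=\frac{su}2+\frac{u^3}6 .
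\]
Three lemmas identify the spectrum of $I+\mathcal L$, show that this operator is the limit of $\Hm$, and rule out small eigenvalues of any other origin.

\begin{lemma}\label{lem:spectrum}
$\mathcal L$ is bounded and self-adjoint. The spectrum of $I+\mathcal L$ below $1$ consists of the eigenvalues $1-\beta_k(s)$, with multiplicity.
\end{lemma}

\begin{proof}
The projection onto positive frequencies is $P=\frac12I+\frac i{2\pi}\,\mathrm{p.v.}\frac1{u-v}$. Hence $\mathcal L=e^{-i\psi}Pe^{i\psi}-e^{i\psi}Pe^{-i\psi}$. So $I-\mathcal L$ is unitarily equivalent to the sum of the two projections $I-P$ and $e^{2i\psi}Pe^{-2i\psi}$.

Write this sum as $RR^*$, where $R$ adds a vector from the first range to a vector from the second. Then $R^*R=\left(\begin{smallmatrix}I&A\\A^*&I\end{smallmatrix}\right)$, where $A$ has the same nonzero singular values as $(I-P)e^{2i\psi}P$.

In frequency, multiplication by $e^{2i\psi}=e^{i(su+u^3/3)}$ is convolution with $\xi\mapsto\Ai(s-\xi)$. Its kernel from frequency $y>0$ to frequency $-x<0$ is $\Ai(s+x+y)$. So the spectrum of $I-\mathcal L$ above $1$ consists of the eigenvalues $1+\beta_k(s)$.
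\end{proof}

\begin{lemma}\label{lem:strong}
For $g\in C_c^\infty(\mathbb R)$, $\iota\Hm\gv_n\to(I+\mathcal L)g$ in $L^2(\mathbb R)$.
\end{lemma}

\begin{proof}
Write $d\arcsin x=\Omega x+\psi_n(x/\eps)$. Then $\psi_n\to\psi$ in $C^1$ on compact sets. Since $\Omega(x_i-x_j)=\pi(i-j)$ and $(\ln n)/n=o(\delta)$, \eqref{eq:entries} gives
\[
(-1)^{i-j}H_{ij}=\mathbf 1_{i=j}+\delta\big(\mathcal L(u_i,u_j)+o(1)\big)
\]
uniformly for bounded $u_i,u_j$. This proves convergence on compact sets.

For the tails, let $b_i=|p_d(x_i)|+|p_{d-1}(x_i)|$. By Fact~\ref{fact:legendre}, $b_i\le C$ for $|x_i|\le\frac12$, and $\sum_ib_i^2\le Cn$. For large $|u_i|$, the Christoffel--Darboux formula gives $|(\Hm\gv_n)_i|\le C_g\sqrt\delta\,b_i/|u_i|$. Thus, for large $R_0$,
\[
\sum_{|u_i|\ge R_0}|(\Hm\gv_n)_i|^2\le C_g\big(R_0^{-1}+\delta\eps^2n\big)\le C_g\big(R_0^{-1}+\eps\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tight}
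If $\|\cv_n\|=1$ and $\iota\cv_n\to0$ weakly, then $\liminf\cv_n^*\Hm\cv_n\ge1$.
\end{lemma}

\begin{proof}
We drop the subscript $n$ and show that the Shannon series
\[
f(x)=\sum_jc_j\sinc_j(x)=\frac h{2\pi}\int_{-\Omega}^\Omega\sum_jc_je^{i\omega(x-x_j)}\,d\omega
\]
is nearly a polynomial of degree less than $d$. Note that $f(x_j)=c_j$ and $\|f\|^2\le h/2$.

Let $\hat c(\tau)=\sqrt\delta\sum_j(-1)^jc_je^{-i\tau u_j}$ for $|\tau|\le\pi/\delta$, and zero otherwise. Its $L^2$ norm is $\sqrt{2\pi}$. For large $n$, its pairing with a fixed $C_c^\infty$ function equals $\langle\cv,\gv_n\rangle$ for a fixed Schwartz function $g$. So $\hat c\to0$ weakly.

Expand $f(\cos\theta)=\sum_kf_k\cos k\theta$ using $e^{i\omega\cos\theta}=J_0(\omega)+2\sum_{k\ge1}i^kJ_k(\omega)\cos k\theta$. The substitutions $\omega=\pm(\Omega-\tau/\eps)$ give
\[
|f_k|\le\frac{\sqrt{h\eps}}{\pi}A_k,\qquad
A_k=\sum_\pm\Big|\int_0^{\pi/\delta}\hat c(\pm\tau)\,\eps^{-1}J_k(\Omega-\tau/\eps)\,d\tau\Big| .
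\]
Put $t_k=(k-\Omega)\eps$. These numbers have spacing $\eps$ and are bounded below for $k\ge d$. By Fact~\ref{fact:bessel}, $A_k\le Ce^{-t_k}$.

For bounded $t_k$, the same fact places the function $\eps^{-1}J_k(\Omega-\tau/\eps)\mathbf 1_{\tau\le\pi/\delta}$ within $o(1)$, in $L^2(0,\infty)$, of a compact family of shifted Airy functions. Weak convergence of $\hat c$ then gives $A_k\to0$, uniformly for bounded $t_k$. Since $(k/n)^2\le C(1+t_k^2)$, we conclude that
\begin{equation}\label{eq:tail}
\sum_{k\ge d}(k/n)^2|f_k|^2=o(h).
\end{equation}

Let $p$ be the polynomial with $p(\cos\theta)=\sum_{k<d}f_k\cos k\theta$, and let $e(\theta)=(f-p)(\cos\theta)$. By~\eqref{eq:tail}, $\|f-p\|^2=o(h)$. The angles $\theta_j=\arccos x_j$ are $h$-separated. The Sobolev inequality on disjoint intervals of length $h/2$, together with~\eqref{eq:tail}, gives
\[
\sum_j|e(\theta_j)|^2\le C\int_0^\pi\big(h^{-1}|e|^2+h|e'|^2\big)\,d\theta=o(1).
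\]
Hence $\sum_j\bar c_jp(x_j)\to1$, while $\|p\|^2\le(1+o(1))h/2$. Now use~\eqref{eq:dual}.
\end{proof}

We can now finish the proof. Approximate the first $k$ eigenfunctions of $I+\mathcal L$ by $C_c^\infty$ functions. Lemmas~\ref{lem:spectrum} and~\ref{lem:strong} and the min--max principle give $\limsup\lambda_k/n\le\ell_k<1$.

For the reverse inequality, let $\cv^{(1)},\dots,\cv^{(k)}$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. Every subsequence has a further subsequence on which $\lambda_i/n\to\ell_i'$ and $\iota\cv^{(i)}\to v_i$ weakly, for all $i\le k$. By Lemma~\ref{lem:strong}, $(I+\mathcal L)v_i=\ell_i'v_i$.

Suppose that $\sum_i\alpha_iv_i=0$ for a unit vector $\alpha$. Then the unit vectors $\cv=\sum_i\alpha_i\cv^{(i)}$ satisfy $\iota\cv\to0$ weakly and $\limsup\cv^*\Hm\cv\le\ell_k'<1$. This contradicts Lemma~\ref{lem:tight}. So $I+\mathcal L$ has $k$ independent eigenfunctions with eigenvalues at most $\ell_k'$, which forces $\ell_k'\ge\ell_k$. \qed

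\section{Conclusions for polynomial features on a regular grid}

\begin{enumerate}
\item Orthonormal features and regular sampling do not ensure a mild interpolation peak. For polynomials the peak has height $4^{n+o(n)}$, and the error is exponential for every ratio $d/n\in[1,\pi/2)$.
\item Alias counting remains exact in the limit without translation invariance, provided that aliases are counted locally and the exponential contribution has died out.
\item Worst-case and random noise have different thresholds. The first is within $O(n^{1/3})$ of $\pi n/2$. The second comes about $0.604\,n^{1/3}(\ln n)^{2/3}$ features earlier.
\end{enumerate}

\subsection{Future Directions}

We have not determined the power of $T$ in Theorem~\ref{thm:peak}. It would be needed to resolve the case $t=t_*$ of Corollary~\ref{cor:threshold}.

Our proofs also use equal spacing, through~\eqref{eq:node} and the Shannon series. For the quantiles of a smooth positive density $\varrho$, we conjecture the same Airy transition at $d/n=\max_x\pi\varrho(x)\sqrt{1-x^2}$, whenever the maximum is unique and nondegenerate.

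\appendix

\section{Supplemental proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:potential} and Equation~\eqref{eq:ends}}\label{app:potential}

For $0\le b<1$, let $\kappa_b$ be the probability measure with density $\frac{|x|}{\pi\sqrt{(x^2-b^2)(1-x^2)}}$ on $b<|x|<1$. Its image under $x\mapsto x^2$ is the arcsine law on $[b^2,1]$. The formula for the potential of the arcsine law gives, on $[-1,1]$,
\[
U^{\kappa_b}(x)=\tfrac12\ln\tfrac{1-b^2}4+g_b(x),\qquad
g_b(x)=\mathbf 1_{|x|<b}\,\artanh\sqrt{\tfrac{b^2-x^2}{1-x^2}} .
\]
Put
\[
m(b)=-E'(b)=b\int_0^{\pi/2}\frac{\sin^2t\,dt}{\sqrt{1-b^2\sin^2t}}\asymp b\ln\frac e{1-b^2},
\]
and define
\[
\nu=\int_a^1m(b)\,\kappa_b\,db,\qquad\phi=\int_0^am(b)\,g_b\,db .
\]
The mass of $\nu$ and part~2 follow directly from these definitions.

\emph{Part 1.} Write $1-\sqrt{1-x^2}=\sum_{l\ge1}\alpha_lx^{2l}$ and $s_j=\int_0^{\pi/2}\sin^jt\,dt$. Then $m(b)=\sum_l2l\alpha_ls_{2l}b^{2l-1}$. Wallis' identity $2l\,s_{2l}s_{2l-1}=\pi/2$ gives
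\[
\int_0^x\frac{m(b)\,db}{\sqrt{x^2-b^2}}=\frac\pi2\cdot\frac{1-\sqrt{1-x^2}}x,
\qquad\text{that is,}\qquad
\mu+\int_0^1m(b)\,\kappa_b\,db=\frac\pi2\kappa_0 .
\]
So $\mu+\nu=\frac\pi2\kappa_0-\int_0^am(b)\kappa_b\,db$. Take potentials and use $g_0=0$.

\emph{Part 3.} For $|x|<a$,
\[
|\phi'(x)|=\int_{|x|}^a\frac{|x|\,m(b)\,db}{\sqrt{(b^2-x^2)(1-x^2)}}
\le C|x|\sqrt{\frac{a^2-x^2}{1-x^2}}\,\ln\frac e{1-a^2}\le Ca^2\ln\frac e{1-a^2}.
\]

\emph{Part 4.} The density in question is $\frac1{\pi\sqrt{1-u}}\int_a^{\sqrt u}m(b)(u-b^2)^{-1/2}db$. Substituting $b^2=u-v(u-a^2)$ shows that the integral is comparable to
\[
\sqrt{u-a^2}\int_0^1\ln\Big(\frac e{1-b^2}\Big)\frac{dv}{\sqrt v}.
\]
Now use $v(1-a^2)\le1-b^2\le1-a^2$.

\emph{Equation~\eqref{eq:ends}.} Part~1 also holds at $a=1$, with $\nu=0$. It gives $\Psi(1)/2=U^\mu(1)-U^\mu(0)=\ln2$. As $a\to0$ we have $m(a)\sim\pi a/4$. So $\pi/2-E(a)\sim\pi a^2/8$ and $\Psi(E(a))\sim\pi a^3/6$, and eliminating $a$ gives the second claim. \qed

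\subsection{Proof of Lemma~\ref{lem:discrete}}

Let $\tau$ be the image of $\frac n2\nu$ under $x\mapsto x^2$. It has mass $M$, and $U^\tau(x^2)=nU^\nu(x)$. For $0\le s<t\le1$ we have $\int_s^t\sqrt{v/(1-v)}\,dv\asymp(t-s)\sqrt{t/(1-s)}$. With part~4 of Lemma~\ref{lem:potential}, this shows that all intervals $I\subset J\subset[a^2,1]$ satisfy
\begin{equation}\label{eq:regular}
c\Big(\frac{|I|}{|J|}\Big)^{3/2}\le\frac{\tau(I)}{\tau(J)}\le C\Big(\frac{|I|}{|J|}\Big)^{1/2}.
\end{equation}

Split $[a^2,1]$ into consecutive intervals $I_1,\dots,I_M$ of unit mass, with barycenters $\xi_k$. Set $q(x)=\prod_k(x^2-\xi_k-i|I_k|)$. With $u=x^2$,
\[
\ln|q(x)|-nU^\nu(x)=\sum_ke_k,\qquad e_k=\ln\big|u-\xi_k-i|I_k|\big|-\int_{I_k}\ln|u-t|\,d\tau(t).
\]
If $|u-\xi_k|\ge2|I_k|$, expand about $\xi_k$. The linear term vanishes, so $|e_k|\le C|I_k|^2/|u-\xi_k|^2$. Otherwise both terms of $e_k$ are $\ln|I_k|+O(1)$, the second by the upper bound in~\eqref{eq:regular}. In both cases
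\[
|e_k|\le C\Big(\frac{|I_k|}{|I_k|+|u-\xi_k|}\Big)^2 .
\]

Let $I_l$ be an interval nearest to $u$. Let $J$ be the union of $I_k$ and the intervals strictly between $I_k$ and $I_l$. It has mass $\max(1,|k-l|)$ and length at most $|I_k|+|u-\xi_k|$. The lower bound in~\eqref{eq:regular} gives $|e_k|\le C\max(1,|k-l|)^{-4/3}$. Hence $\sum_k|e_k|\le C$. \qed

\section{Mathematical facts}

\begin{fact}\label{fact:legendre}
On $[-1,1]$, $|p_k(x)|\le\min\big(\sqrt{2k+1},\,C(1-x^2)^{-1/4}\big)$. The kernel $K_d(x,y)=\sum_{k<d}p_k(x)p_k(y)$ satisfies the Christoffel--Darboux formula
\[
K_d(x,y)=\frac d{\sqrt{4d^2-1}}\cdot\frac{p_d(x)p_{d-1}(y)-p_{d-1}(x)p_d(y)}{x-y}.
\]
Uniformly for $x,y$ in a compact subset of $(-1,1)$,
\[
K_d(x,y)=\frac{2\sin(d(\arcsin x-\arcsin y))}{\pi(x-y)}+O(\ln d).
\]
\end{fact}

\begin{proof}
The first two statements are in~\cite[Chapters 3 and 7]{szego}. Laplace's formula~\cite[Theorem 8.21.2]{szego} states that, locally uniformly in $(0,\pi)$,
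\[
p_k(\cos\theta)=\frac2{\sqrt{\pi\sin\theta}}\cos\big((k+\tfrac12)\theta-\tfrac\pi4\big)+O\Big(\frac1{k+1}\Big).
\]
Multiply two such expressions and sum over $k<d$. The terms in $\theta+\theta'$ have a bounded sum, which leaves
\[
\frac{\sin d(\theta-\theta')}{\pi\sqrt{\sin\theta\sin\theta'}\,\sin\frac{\theta-\theta'}2}+O(\ln d).
\]
Finally, use $\cos\theta'-\cos\theta=2\sin\frac{\theta+\theta'}2\sin\frac{\theta-\theta'}2$ and $\sin\frac{\theta+\theta'}2=\sqrt{\sin\theta\sin\theta'}+O(|\theta-\theta'|)$.
\end{proof}

\begin{fact}\label{fact:bernstein}
If $\deg p<d$ and $|\eta(x)|\le h\sqrt{1-x^2}$, then $\|p(x+i\eta(x))\|\le e^{dh}\|p\|$.
\end{fact}

\begin{proof}
For fixed $l$, the associated Legendre functions $(1-x^2)^{l/2}p_k^{(l)}$, $k\ge l$, are orthogonal. Their squared norms are $\frac{(k+l)!}{(k-l)!}\le(k+\frac12)^{2l}$. So $\|(1-x^2)^{l/2}p^{(l)}\|\le d^l\|p\|$. Sum the Taylor series of $p$ at $x$.
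\end{proof}

\begin{fact}\label{fact:bessel}
Let $\Omega\to\infty$ and $\eps=\Omega^{-1/3}$. For integers $k=\Omega+t/\eps$ and $0\le\tau\le\eps^{-2}$,
\[
\eps^{-1}|J_k(\Omega-\tau/\eps)|\le Ce^{-t-\tau/2}.
\]
Uniformly for bounded $t$ and $\tau$, $\eps^{-1}J_k(\Omega-\tau/\eps)=2^{1/3}\Ai(2^{1/3}(t+\tau))+o(1)$.
\end{fact}

\begin{proof}
The limit is the transition-region expansion~\cite[10.19.8]{dlmf}. For the bound, let $\omega=\Omega-\tau/\eps$, and apply Cauchy's formula to $e^{\omega(z-1/z)/2}=\sum_kJ_k(\omega)z^k$ on $|z|=e^\eps$. Since $\omega\sinh\eps\le\omega\eps+C$,
\[
|J_k(\omega)|\le\frac{e^{-k\eps}}\pi\int_0^\pi e^{\omega\sinh\eps\cos\theta}d\theta
\le\frac{Ce^{-(k-\omega)\eps}}{\sqrt{1+\omega\eps}}
=\frac{Ce^{-t-\tau}}{\sqrt{1+\eps^{-2}-\tau}} .
\]
Conclude with $(1+\eps^{-2}-\tau)(1+\tau)\ge\eps^{-2}$ and $1+\tau\le e^\tau$.
\end{proof}

\end{document}
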